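# Accuracy Limits for Edge-Private GNNs on Long Chains through Edge Switching and Hierarchical Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

CARIBOU (Zheng, Li, Li and Wang, NDSS 2026) keeps the privacy cost of message passing bounded as depth grows, with the aim of learning long-range interactions. Its test case is the chain benchmark, in which $L$ featureless nodes must output the label of the source at the end of their path. We determine how accurate an edge-private mechanism can be on this task when the sources are the only labelled nodes of the test graph.

Under $(\epsilon,\delta)$-differential privacy with $\epsilon\le1$ and $\delta\le\epsilon/L$, the best advantage over guessing is $\Theta(\epsilon/\sqrt L)$. Under $\mu$-Gaussian differential privacy with $\mu\le1$, it is, up to constant factors,
$$\frac{\mu}{\sqrt L}\,\exp\!\big(\Theta(\mu\sqrt{\log L})\big).$$
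The impossibility results cover every architecture, depth and noise distribution. A near-linear-time mechanism with hierarchically correlated noise attains both rates. It does so on every graph whose featureless components have a label and at most $L$ nodes.

## I. Introduction

Private graph neural networks (GNNs) commonly protect edges by adding noise after each aggregation [2]. Composition then charges for every layer. Zheng et al. [1] avoid this charge by making the layers contractive, hiding the intermediate embeddings and applying amplification by iteration [3]. The resulting framework, CARIBOU, has a privacy budget that converges with depth.

Their reason for seeking depth is range, which they measure on the chain benchmark of Gu et al. [4]. A bounded budget at large depth does not by itself say how much signal reaches distant nodes. This leads to the question studied here:

*At a fixed privacy budget, how accurate can a private GNN, or any other mechanism, be on chains of length $L$?*

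### A. Overview of the Optimal Rates

A binary classifier has *advantage* $a$ if its expected accuracy is $(1+a)/2$. Let $\mathrm{OPT}(L)$ be the largest advantage that an edge-private mechanism can guarantee when each source label must spread over at most $L$ featureless nodes. Section II gives the formal definition.

**Theorem 1 (Optimal advantage).** There is an absolute constant $c>0$ such that the following hold for all $L\ge3$.

(a) Under $(\epsilon,\delta)$-differential privacy (DP) with $0<\epsilon\le\ln L$ and $0\le\delta\le\min(1,\epsilon)/L$,
$$\frac{\min(1,\epsilon)}{48}\,\frac{e^{c\epsilon}}{\sqrt L}\ \le\ \mathrm{OPT}(L)\ \le\ 14\min(1,\epsilon)\,\frac{e^{2\epsilon}}{\sqrt L}.$$

(b) Under $\mu$-Gaussian differential privacy (GDP) with $0<\mu\le\sqrt{\ln L}$,
$$\frac{\min(1,\mu)}{32}\,\frac{e^{c\mu\sqrt{\ln L}}}{\sqrt L}\ \le\ \mathrm{OPT}(L)\ \le\ 6\min(1,\mu)\,\frac{e^{3\mu\sqrt{\ln L}}}{\sqrt L}.$$

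The same bounds hold for the best advantage on the chain benchmark alone, with any number of chains per class.

Thus no improvement of CARIBOU can exceed advantage $L^{-1/2+o(1)}$ at a fixed budget. The two privacy notions also have different answers. For fixed $\mu$, the extra factor in (b) outgrows every power of $\log L$.

### B. HERD: Mechanism and Comparison

The left-hand inequalities come from a centralized mechanism that we call HERD. It builds a random hierarchy of clusters and makes the majorities of sibling clusters slightly more likely to agree. Table I compares it with the alternatives.

**Table I.** Advantage on $m$ chains per class, for $\epsilon,\mu\le1$ and $\delta\le\epsilon/L$.

| Mechanism | Privacy | Advantage |
|---|---|---|
| CARIBOU, fixed encoder and head, depth $\le4m^2$ | calibrated to $\mu$ as in [1] | $O(\mu/L)$ |
| Any with independent node outputs | $\mu$-GDP | $O(\mu/\sqrt L)$ |
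| HERD | $\mu$-GDP | $\Omega(\mu e^{c\mu\sqrt{\ln L}}/\sqrt L)$ |
| Any | $\mu$-GDP | $O(\mu e^{3\mu\sqrt{\ln L}}/\sqrt L)$ |
| HERD | $\epsilon$-DP | $\Omega(\epsilon/\sqrt L)$ |
| Any | $(\epsilon,\delta)$-DP | $O(\epsilon/\sqrt L)$ |

***Contribution.***

1. A switching lemma that forces the average predictions on two long chains to be close, however the predictions are correlated (Section V-A).
2. A mechanism for general graphs that matches this limit, including the form of its $e^{\Theta(\mu\sqrt{\log L})}$ factor (Sections IV and V-B).

## II. Preliminary

### A. Label Propagation and Chains

The node set $V$ and features $x\in\{-1,0,1\}^V$ are public. Nodes with $x_v\ne0$ are *sources*. The others are *blank* and form a nonempty set $U$. The edge set $E$ of a simple undirected graph $G$ on $V$ is private.

A *region* is a connected component $C$ of $G[U]$. Its label is
$$\ell(C)=\operatorname{sign}\sum_{uv\in E,\ u\in C,\ v\notin U}x_v\ \in\{-1,0,1\}.$$
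We call $G$ an *$L$-instance* if every region has at most $L$ nodes and a nonzero label. Throughout, $L\ge3$.

**Definition 1 (Advantage).** For a mechanism $M$ with output $Y\in[-1,1]^U$,
$$\mathrm{Adv}(M,G)=\frac1{|U|}\sum_C\ell(C)\sum_{v\in C}\mathbb E\,Y_v .$$
$\mathrm{OPT}(L)$ is the supremum over private mechanisms of the infimum of $\mathrm{Adv}$ over all $V$, $x$ and $L$-instances $G$. Mechanisms may depend on $V$, $x$ and $L$.

**Definition 2 (Chain benchmark).** $\mathrm{Chain}(m,L)$ has $m$ sources of each sign. Each source starts its own path of $L$ blank nodes. The $2mL$ blank nodes are assigned to positions uniformly at random, and the advantage is averaged over this assignment.

The random assignment stops a mechanism from reading labels off node names. It has no effect on a permutation-equivariant GNN.

### B. Differential Privacy on Graphs

Two graphs are adjacent if they differ in one edge. Let $\Phi$ be the standard normal distribution function and put $g_\mu(p)=\Phi(\Phi^{-1}(p)+\mu)$. This function is concave and increasing, and $g_\mu\circ g_\nu=g_{\mu+\nu}$.

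**Definition 3.** $M$ is $(\epsilon,\delta)$-DP if
$$\mathbb E\,\phi(M(G))\le e^\epsilon\,\mathbb E\,\phi(M(G'))+\delta$$
for all adjacent $G,G'$ and all tests $\phi$ with values in $[0,1]$. It is $\mu$-GDP if the same holds with right-hand side $g_\mu(\mathbb E\,\phi(M(G')))$.

We use three standard facts.

- **(F1)** Two Gaussians with identity covariance and means at distance at most $\mu$ satisfy the $\mu$-GDP inequality [5].
- **(F2)** $\mu$-GDP implies the Rényi bounds [5]
$$D_\alpha(M(G)\,\|\,M(G'))\le\alpha\mu^2/2\quad\text{for all }\alpha>1\text{ and adjacent }G,G'.\tag{1}$$
- **(F3)** If (1) holds, it holds with $k\mu$ in place of $\mu$ for inputs at most $k$ adjacency steps apart [6].

CARIBOU's guarantee for its message-passing layers has the form (1).

## III. Why Long Chains Are Hard

### A. Observations on the Standard Arguments

Exchanging the sources of two chains changes four edges and reverses $2L$ labels. Group privacy therefore bounds the advantage by $O(\epsilon)$ or $O(\mu)$, but this bound does not decay with $L$. Decay is easy to prove when the outputs are independent.

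**Proposition 1.** If $M$ satisfies (1) and its outputs $Y_v$ are independent given the graph, its advantage on $\mathrm{Chain}(m,L)$ is at most $\sqrt2\,\mu/\sqrt L$.

Independence is a real restriction: by Theorem 1(b), the bound fails without it. A whole chain needs only one bit, so one might randomize that bit and copy it to all $L$ nodes. The shared noise would then reveal which nodes lie on the same chain. The problem is to find how much noise can be shared privately.

### B. Core Idea

*Impossibility.* Read the centered predictions along a chain as the steps of a walk. Suppose the walk on a positive chain rises by $t$ and the walk on a negative chain falls by $t$. Then about $t^2$ ways of joining a prefix of the first to a suffix of the second give a walk that peaks exactly at the joint. Each joining changes four edges. A walk has at most one strict global maximum, and the joined chain has at most $2L$ possible lengths. Privacy therefore forces $t^2\lesssim e^{4\epsilon}L$.

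*Construction.* Correlate sibling clusters with strength $\theta$ at each of $h\approx\log L$ levels. The typical size of the sum of the predictions grows from $\sqrt L$ to $\sqrt L\,e^{\Theta(\theta h)}$, and one private bit then orients this sum. An edge affects $O(h)$ couplings. They cost $O(\theta h)$ in pure DP but only $O(\theta\sqrt h)$ in GDP, which explains the two rates.

## IV. Private Propagation with Hierarchical Noise

HERD has three modules and three parameters: a height limit $h\ge1$ and strengths $\theta,\theta_0\in[0,1/2]$.

**Security Model.** The adversary sees the whole prediction vector and nothing else. Privacy must hold for all graphs on $V$, including those that are not $L$-instances.

### A. Stable Tour Module

Fix a public order on the nodes and order pairs lexicographically. Let $F$ be the minimum spanning forest of $G[U]$ for this order. Regard each edge of $F$ as a transposition, and let $\pi_F$ be their product in increasing order. The *tour graph* $R(G)$ on $U$ has the edges $\{v,\pi_F(v)\}$ with $v\ne\pi_F(v)$.

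### B. Random Merging Module

Order all pairs of blank nodes uniformly at random, independently of $G$, and scan the edges of $R(G)$ in that order. Begin with singleton clusters of height $0$. An edge joining different clusters $A,B$ *merges* them. The new cluster has height one more than the larger of their heights. The merge is *active* if this height is at most $h$.

### C. Majority Coupling Module

For $y\in\{\pm1\}^U$, let $s_A(y)$ be the sign of $\sum_{v\in A}y_v$. If the sum is zero, let it be the value of $y$ at the first node of $A$. Negating $y$ on $A$ negates $s_A(y)$. The module uses such negations to set $s_As_B$ at each merge and $s_C$ at each region.

### D. Putting it Together

**Algorithm 1 (HERD).**

1. Compute $R(G)$ and its merges. Set $y_v=1$ for all $v\in U$.
2. For each merge $\{A,B\}$ in order, draw an independent sign $\xi_{AB}$, with mean $\theta$ if the merge is active and mean $0$ otherwise. If $s_A(y)s_B(y)\ne\xi_{AB}$, negate $y$ on the smaller cluster, breaking ties by a fixed rule.
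3. For each region $C$, draw an independent sign $\xi_C$ with mean $\theta_0\ell(C)$. If $s_C(y)\ne\xi_C$, negate $y$ on $C$.
4. Return $Y=y$.

Only the relative order of the edges of $R(G)$ has to be sampled, and each node is negated $O(\log|V|)$ times. The algorithm therefore takes $O((|V|+|E|)\log|V|)$ operations.

## V. Privacy and Accuracy Analysis

Proofs are in Appendices A and B.

### A. Edge Switching and the Limit for All Mechanisms

Let $\Omega\subseteq U$ have $2L$ nodes, let $H$ be a graph with no edge meeting $\Omega$, and let $a,a',b,b'$ be distinct nodes outside $\Omega$. For an ordering $\omega=(u_1,\dots,u_L,v_1,\dots,v_L)$ of $\Omega$, let $G(\omega)$ be $H$ together with the paths
$$a,u_1,\dots,u_L,b\qquad\text{and}\qquad a',v_1,\dots,v_L,b'.$$
The nodes $b,b'$ may be absent, in which case all edges to them are omitted. Write $z_+=\max(z,0)$ and $z_-=\max(-z,0)$.

**Lemma 1 (Switching lemma).** Let $g$ be concave and nondecreasing on $[0,1]$. Suppose that
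$$\Pr[M(G)\in\mathcal E]\le g(\Pr[M(G')\in\mathcal E])$$
for all events $\mathcal E$ and all $G,G'$ that differ in at most four edges. Draw $\omega$ uniformly and $Y\sim M(G(\omega))$, and put
$$\Gamma=\frac1{2L}\sum_{i=1}^L(Y_{u_i}-Y_{v_i}).$$
Then $\mathbb E\,\Gamma_+^2\le g(2/L)$ and $\mathbb E\,\Gamma_-^2\le g(2/L)$.

Zheng et al. obtain privacy from over-smoothing. Lemma 1 is a converse on chains: privacy forces the chain averages together.

**Theorem 2 (Limit on chains).** Let $m\ge1$ and $\epsilon,\mu>0$. On $\mathrm{Chain}(m,L)$:

(a) every $(\epsilon,\delta)$-DP mechanism has advantage at most
$$\min(1,4\epsilon)\,e^{2\epsilon}\sqrt{2/L+4\delta}+4\delta;$$

(b) every mechanism satisfying (1) has advantage at most
$$\min(1,4\mu)\,e^{2\mu\sqrt{2\ln L}}\sqrt{2/L}.$$

**Corollary 1 (The budget must diverge with range).** As $L\to\infty$, a fixed positive advantage on $\mathrm{Chain}(m,L)$ requires $\epsilon\ge\frac14\ln L-O(1)$ when $\delta\le1/L$. Under (1), it requires $\mu=\Omega(\sqrt{\log L})$.

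**Remark 1.** Theorem 2 also holds for node-level privacy on a fixed node set, where one adjacency step deletes or restores all edges at one node. Every pair of graphs compared in its proof becomes equal once two nodes are isolated, so it is at most four steps apart.

### B. Privacy and Accuracy of HERD

**Lemma 2 (Stability).** The components of $R(G)$ are the regions of $G$, and each is a cycle, an edge or a node. For adjacent $G,G'$, some set $W$ of at most eight nodes contains both endpoints of every edge in which $R(G)$ and $R(G')$ differ.

**Lemma 3 (Output law).** Given the random order, the signs $s_As_B$ of the merges and $s_C$ of the regions define a bijection $\{\pm1\}^U\to\{\pm1\}^{|U|}$. HERD outputs $y$ with probability
$$p_G(y)=2^{-|U|}\prod_{\text{active }\{A,B\}}\big(1+\theta s_A(y)s_B(y)\big)\prod_C\big(1+\theta_0\ell(C)s_C(y)\big).\tag{2}$$

**Theorem 3 (Privacy).** On all graphs, HERD is $(24h\theta+6\theta_0,\,0)$-DP and $4\sqrt{8h\theta^2+2\theta_0^2}$-GDP.

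The accuracy analysis rests on a growth estimate that holds for merge trees of every shape.

**Lemma 4 (Growth).** Given the random order, every cluster $A$ of height at most $h$ satisfies
$$\mathbb E\Big|\sum_{v\in A}Y_v\Big|\ge|A|^{1/2+\theta/9}/\sqrt3.$$

**Theorem 4 (Accuracy).** With $h=\lceil3\log_2L\rceil$, HERD has advantage at least $\frac{\theta_0}4L^{-1/2+\theta/9}$ on every $L$-instance.

Theorem 1 follows from Theorems 2–4 by choosing $\theta$ and $\theta_0$.

## VI. Comparison with CARIBOU

Write $\gamma\in(0,1)$ for CARIBOU's contraction constant. Its layer is
$$X^{(k+1)}=\Pi\big(\gamma\alpha_1\hat AX^{(k)}+\gamma\alpha_2\,\mathrm{Mean}(X^{(k)})+\beta X^{(0)}+\sigma Z^{(k)}\big).$$
Here $\alpha_1>0$, $\alpha_2=1-\alpha_1\ge0$, and $\hat A=(D+I)^{-1/2}(A+I)(D+I)^{-1/2}$ for adjacency matrix $A$ and degree matrix $D$. The entries of $Z^{(k)}$ are independent standard Gaussians, and $\Pi$ projects each row onto the unit ball.

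Put $T=\sum_{k<K}\gamma^k\le K$. At minimum degree one, Theorem 4 of [1] gives a sensitivity of at least $0.97\gamma\alpha_1$. Both terms of the minimum in Corollary 1 of [1] are at least $T$. Calibrating $K$ layers to (1) by those results therefore requires
$$\sigma\ge0.97\,\gamma\alpha_1\sqrt T/\mu.\tag{3}$$

**Proposition 2.** Let $X^{(0)}_v$ be a function of $x_v$ with norm at most one, and let $Y_v=f(X_v^{(0)},X_v^{(K)})\in[-1,1]$. Assume both functions are fixed before the graph is seen. Under (3), the advantage on $\mathrm{Chain}(m,L)$ is at most
$$\frac{3\mu}L\Big(1+\frac{\sqrt K}{2m}\Big).$$

The proof is in Appendix C. The signal diffuses over about $\sqrt T$ nodes, and the noise grows by the same factor.

> **Takeaway.** In this setting, with $K\le4m^2$ and fixed $\mu$, CARIBOU's advantage on chains can be raised from $O(1/L)$ to $L^{-1/2}e^{\Theta(\mu\sqrt{\log L})}$, and no further.

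## VII. Future Works and Discussions

*Training labels.* Theorem 2 allows arbitrary training on other graphs, but no labels for blank nodes of the test graph. A revealed label acts as another source. Lemma 1, with $b,b'$ present, then applies to pairs of unlabelled stretches of equal length. The experiments in [1] use short chains with training nodes on them, so our bounds do not contradict the accuracies reported there.

*Constants.* The constants in the exponents of Theorem 1 do not match. The proof gives $c=1/2592$, so HERD's gain over independent outputs is asymptotic. Finding the sharp constant is open, as is attaining the GDP rate with a trainable message-passing model.

## VIII. Related Works

**Private and long-range GNNs.** The closest work is CARIBOU [1], which builds on GAP [2] and shifted interpolation [3]. Wei et al. [7] earlier applied amplification by iteration to graph diffusion. These works bound the privacy loss of particular algorithms. Xiang et al. [8] prove a utility barrier for node-private embeddings, which does not concern distance. Without privacy, Bianchi [9] analyzes the square-root range of restart diffusion that also drives Proposition 2.

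**Lower bounds for private graph problems.** Lower bounds for community recovery use packing and group privacy [10, 11]. Reconstruction attacks give bounds for private weights on a public graph [12]. We know of no published bound for arbitrary edge-private mechanisms on the chain benchmark that decays with $L$.

**Sources of the techniques.** Counting by edge switchings is classical in random graph theory [13]. Splitting a walk at its maximum and summing over the location is a standard device, used for example by Peres [14]. Weighing the cost of a break against its $L$ possible locations is Landau's argument against order in one dimension (see [15]). For stationary sequences, summable correlations across dyadic scales give linear variance growth [16]. Lemma 1 assumes neither stationarity nor decay of correlations.

HERD's couplings resemble Dyson's hierarchical ferromagnet [17], and its accounting resembles the binary tree mechanism [18]. Biasing one majority to gain $\epsilon/\sqrt L$ per coordinate is the hypercube sampler of Duchi, Jordan and Wainwright [19]. The stable hierarchy combines Euler-tour trees [20], treaps [21] and Dénes's correspondence between trees and cycles [22].

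## IX. Conclusion

A privacy budget can converge with depth, but at fixed accuracy on chains it must diverge with range. At a fixed budget, the best advantage is of order $L^{-1/2}$ under pure DP and $L^{-1/2}e^{\Theta(\sqrt{\log L})}$ under GDP. HERD attains these rates on all $L$-instances, so chains are a hardest case up to the constants in Theorem 1.

## Appendix

### A. Proof of results in Sections III and V-A

**Proof of Lemma 1.** It suffices to bound $\mathbb E\,\Gamma_+^2$, because $-M$ satisfies the same hypothesis.

*Step 1: many candidate joints.* Let $\bar Y$ be the average of $Y$ over $\Omega$. For $0\le k\le L$, put
$$S_k=\sum_{l\le k}(Y_{u_l}-\bar Y),\qquad S'_k=\sum_{l\le k}(Y_{v_l}-\bar Y).$$
Then $S_L=L\Gamma$ and $S'_L=-L\Gamma$. For $1\le i\le L$ and $0\le j<L$, define
$$\mathcal A_i=\{S_i>S_k\text{ for all }0\le k<i\},\qquad \mathcal B_j=\{S'_j>S'_k\text{ for all }j<k\le L\}.$$
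Let $N$ count the events $\mathcal A_i$ that occur, and let $N'$ count the events $\mathcal B_j$ that occur.

As $i$ runs from $0$ to $L$, the quantity $\max_{k\le i}S_k$ rises by at least $L\Gamma_+$. It rises only when $\mathcal A_i$ occurs, and then by at most $S_i-S_{i-1}\le1-\bar Y$. Hence $N(1-\bar Y)\ge L\Gamma_+$.

As $j$ runs from $L$ down to $0$, the quantity $\max_{k\ge j}S'_k$ rises by at least $L\Gamma_+$. It rises only when $\mathcal B_j$ occurs, and then by at most $S'_j-S'_{j+1}\le1+\bar Y$. Hence $N'(1+\bar Y)\ge L\Gamma_+$.

Multiplying gives $NN'\ge NN'(1-\bar Y^2)\ge L^2\Gamma_+^2$. Therefore
$$\mathbb E\,\Gamma_+^2\le\frac1{L^2}\sum_{i,j}\Pr[\mathcal A_i\cap\mathcal B_j].\tag{4}$$

*Step 2: at most one peak for each length.* For $1\le r\le2L$ and an ordering $w=(w_1,\dots,w_{2L})$ of $\Omega$, let $G_r(w)$ be $H$ together with the paths
$$a,w_1,\dots,w_r,b'\qquad\text{and}\qquad a',w_{r+1},\dots,w_{2L},b.$$
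Let $\mathcal E_{r,i}(w)$ be the set of outputs $y$ for which the sequence $\sum_{l\le k}(y_{w_l}-\bar y)$, $0\le k\le r$, attains its maximum only at $k=i$. For uniform $w$, define
$$q_{r,i}=\Pr[M(G_r(w))\in\mathcal E_{r,i}(w)].$$
For fixed $r$ and $w$, the sets $\mathcal E_{r,i}(w)$ are disjoint, and the graph does not depend on $i$. Thus
$$\sum_{r,i}q_{r,i}\le2L.\tag{5}$$

*Step 3: switching.* Fix $i,j$, and set $r=i+L-j$ and
$$\omega^{ij}=(u_1,\dots,u_i,\ v_{j+1},\dots,v_L,\ v_1,\dots,v_j,\ u_{i+1},\dots,u_L).$$
This is a fixed rearrangement of $\omega$, so it is uniform.

Write $u_{L+1}=b$ and $v_0=a'$. The graph $G_r(\omega^{ij})$ arises from $G(\omega)$ by deleting $u_iu_{i+1}$ and $v_jv_{j+1}$ and inserting $u_iv_{j+1}$ and $v_ju_{i+1}$. The two graphs therefore differ in at most four edges.

The partial sums along the first $r$ entries of $\omega^{ij}$ are $S_0,\dots,S_i$, followed by $S_i+S'_k-S'_j$ for $j<k\le L$. So $\mathcal A_i\cap\mathcal B_j$ is exactly the event $Y\in\mathcal E_{r,i}(\omega^{ij})$. Apply the hypothesis for each $\omega$ and average by Jensen's inequality. This gives
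$$\Pr[\mathcal A_i\cap\mathcal B_j]\le g(q_{i+L-j,\,i}).$$
The map $(i,j)\mapsto(i+L-j,i)$ is injective. By (4), Jensen's inequality and (5),
$$\mathbb E\,\Gamma_+^2\le g\Big(\frac1{L^2}\sum_{i,j}q_{i+L-j,\,i}\Big)\le g(2/L).\qquad\blacksquare$$

**Proof of Theorem 2.** Pair each positive source $a$ with a negative source $a'$. For one pair, condition on the positions of all blank nodes outside its two chains. This is the setting of Lemma 1 with $b,b'$ absent. The advantage is an average of the resulting values of $\mathbb E\,\Gamma$, so it suffices to bound each of them.

Let $\omega^*$ be $\omega$ with its halves exchanged. Then $G(\omega)$ and $G(\omega^*)$ differ in four edges. Let $P$ be the law of $(\omega,M(G(\omega)))$ and $Q$ the law of $(\omega,M(G(\omega^*)))$. Regard $\Gamma$ as a function of the pair $(\omega,Y)$. Its law under $Q$ is the law of $-\Gamma$ under $P$.

(a) By group privacy, Lemma 1 applies with $g(p)=e^{4\epsilon}(p+4\delta)$. Since $\Gamma_+\in[0,1]$, group privacy also gives
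$$\mathbb E_P\Gamma_+\le e^{4\epsilon}(\mathbb E_Q\Gamma_++4\delta)=e^{4\epsilon}(\mathbb E_P\Gamma_-+4\delta).$$
Hence
$$\mathbb E_P\Gamma\le(1-e^{-4\epsilon})\,\mathbb E_P\Gamma_++4\delta\le\min(1,4\epsilon)\sqrt{g(2/L)}+4\delta.$$

(b) Put $t=4\mu$. By (F3) and Hölder's inequality, Lemma 1 applies with $g(p)=p^{1-1/\alpha}e^{(\alpha-1)t^2/2}$ for any $\alpha>1$. Choose $\alpha=1+\sqrt{2\ln L}/t$. Then
$$g(2/L)\le\frac2L\exp\Big(\frac{\ln L}\alpha+\frac{(\alpha-1)t^2}2\Big)\le\frac2L\,e^{t\sqrt{2\ln L}}.$$
The bound $\mathbb E_P\Gamma\le\sqrt{g(2/L)}$ settles the case $t\ge1$.

For $t<1$, (F3) at order two gives $\mathbb E_Q(dP/dQ-1)^2\le e^{t^2}-1\le2t^2$. Lemma 1 gives $\mathbb E_Q\Gamma^2\le2g(2/L)$. By Cauchy–Schwarz,
$$2\,\mathbb E_P\Gamma=\mathbb E_Q[(dP/dQ-1)\Gamma]\le2t\sqrt{g(2/L)}.\qquad\blacksquare$$

Corollary 1 follows by solving these bounds for $\epsilon$ and $\mu$.

**Proof of Proposition 1.** Keep the notation above and fix $\omega$. Let $\Delta_v$ be the difference between the means of $Y_v$ on $G(\omega)$ and $G(\omega^*)$. By (F3) with $\alpha\to1$, the Kullback–Leibler divergence of the two output laws is at most $8\mu^2$. It is additive over independent coordinates, so Pinsker's inequality gives $\sum_v\Delta_v^2\le16\mu^2$. Therefore
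$$2\,\mathbb E_P\Gamma\le\mathbb E_\omega\,\frac1{2L}\sum_{v\in\Omega}|\Delta_v|\le\frac{4\mu}{\sqrt{2L}}.\qquad\blacksquare$$

### B. Proof of results in Section V-B and of Theorem 1

**Proof of Lemma 2.** Multiplying a permutation by a transposition of points in different cycles joins those cycles. By induction over the edges of $F$, the cycles of $\pi_F$ are the components of $F$, which are the regions. This proves the first claim.

Suppose one edge, with transposition $\tau$, is inserted into a forest. The product changes from $\pi=\rho\rho'$ to $\rho\tau\rho'=\pi\cdot(\rho'^{-1}\tau\rho')$. The last factor is a transposition $(p\ q)$. So only the images of $p$ and $q$ change, and they are exchanged. Every changed tour edge has both endpoints in $\{p,q,\pi(p),\pi(q)\}$.

Adding an edge to $G$ changes the minimum spanning forest by at most one deletion followed by at most one insertion. Hence eight nodes suffice. ∎

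**Proof of Lemma 3.** After a merge is processed, $s_As_B=\xi_{AB}$. Every later negation acts on all of $A\cup B$ or on none of it, so this identity persists. At the end we also have $s_C=\xi_C$ for every region. Thus every assignment of the signs is realized by some $y$.

Each merge lowers the number of clusters by one, so there are $|U|$ signs in total. The map from $y$ to the signs is therefore a surjection between sets of equal size, and hence a bijection. A sign of mean $z$ takes the value $s$ with probability $(1+zs)/2$, which gives (2). ∎

**Proof of Theorem 3.** Let $G,G'$ differ in an edge $e$, and take $W$ from Lemma 2. Use the same order of pairs for both graphs, and fix it.

*Common factors.* Consider a merge $\{A,B\}$ of either graph with $A\cup B$ disjoint from $W$. The two tour graphs have the same edges meeting $A\cup B$. Up to this merge, no scanned edge leaves $A\cup B$. The two scans therefore agree inside $A\cup B$, and the merge occurs in both with the same height. Likewise, a region containing no endpoint of $e$ is a region of both graphs, with the same label.

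Let $p_0$ be (2) with only the factors of these merges and regions retained. It is the same function for $G$ and $G'$.

*Remaining factors.* The clusters containing a given node have strictly increasing heights, so the node lies in at most $h$ active merges. Thus $p_G/p_0$ consists of at most $8h$ merge factors and two region factors. The same holds for $p_{G'}/p_0$.

*Pure DP.* Since $\ln\frac{1+z}{1-z}\le3z$ on $[0,1/2]$,
$$\ln\frac{p_G(y)}{p_{G'}(y)}\le8h\ln\frac{1+\theta}{1-\theta}+2\ln\frac{1+\theta_0}{1-\theta_0}\le24h\theta+6\theta_0.$$

*GDP.* In the coordinates that Lemma 3 assigns to $G$, both $p_G$ and $p_0$ are product probability laws. They differ only in the coordinates of the dropped factors, which are unbiased under $p_0$.

A sign of mean $z\in[-1/2,1/2]$ is distributed as the sign of $\mathcal N(t,1)$, where $t=\Phi^{-1}((1+z)/2)$. We have $|t|\le2|z|$, because $\Phi$ is concave on $[0,1]$ and $\Phi(1)\ge3/4$. So $p_G$ and $p_0$ are images, under one map, of identity-covariance Gaussians whose means are at distance at most
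$$\nu=2\sqrt{8h\theta^2+2\theta_0^2}.$$
The same holds for $p_0$ and $p_{G'}$, using the coordinates of $G'$. By (F1), every test satisfies
$$\mathbb E_{p_G}\phi\le g_\nu(\mathbb E_{p_0}\phi)\le g_{2\nu}(\mathbb E_{p_{G'}}\phi).$$

Both guarantees survive averaging over the order, the second by concavity of $g_{2\nu}$. ∎

**Proof of Lemma 4.** Let $Z_A=|\sum_{v\in A}Y_v|$. This value is fixed once $A$ is formed, and it depends only on the signs drawn for merges inside $A$. At an active merge,
$$Z_{A\cup B}=|Z_A+\xi_{AB}Z_B|,$$
where the three variables on the right are independent and $\mathbb E\,\xi_{AB}=\theta$.

Put $\kappa=2\theta/9$. We prove by induction that every cluster of height at most $h$ satisfies
$$\mathbb EZ_A^4\le3(\mathbb EZ_A^2)^2\qquad\text{and}\qquad\mathbb EZ_A^2\ge|A|^{1+\kappa}.\tag{6}$$
Singletons satisfy both inequalities.

For the inductive step, write $a_k=\mathbb EZ_A^k$, $b_k=\mathbb EZ_B^k$ and $Z=Z_{A\cup B}$. Cauchy–Schwarz and (6) give $a_2^2\le a_1a_3$ and $a_3^2\le a_2a_4\le3a_2^3$. Hence
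$$a_2\le3a_1^2\qquad\text{and}\qquad a_3\le3a_1a_2,\tag{7}$$
and likewise for $B$. Expanding, we get $\mathbb EZ^2=a_2+b_2+2\theta a_1b_1$ and
$$\begin{aligned}\mathbb EZ^4&=a_4+b_4+6a_2b_2+4\theta(a_3b_1+a_1b_3)\\&\le3(a_2+b_2)^2+12\theta a_1b_1(a_2+b_2)\ \le\ 3(\mathbb EZ^2)^2.\end{aligned}$$
By (7), we also have $\mathbb EZ^2\ge a_2+b_2+3\kappa\sqrt{a_2b_2}$.

Assume $t=|B|/|A|\le1$. By homogeneity, the second part of (6) follows from
$$(1+t)^{1+\kappa}\le1+t^{1+\kappa}+3\kappa\,t^{(1+\kappa)/2}.$$
To check this, use $(1+t)^{1+\kappa}\le(1+t)(1+\kappa t)\le1+t+2\kappa t$ and $t-t^{1+\kappa}\le\kappa t\ln(1/t)$. They give
$$(1+t)^{1+\kappa}-1-t^{1+\kappa}\le\kappa t\,(2+\ln(1/t))\le3\kappa t^{2/3}\le3\kappa t^{(1+\kappa)/2}.$$
The middle step uses $2+s\le3e^{s/3}$, and the last uses $\kappa\le1/3$.

This completes the induction. The lemma follows from (6) and the first inequality of (7). ∎

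**Proof of Theorem 4.** Fix a region $C$ with $n\le L$ nodes. We first show that its height is at most $h$ with probability at least $1/2$. This is clear for $n\le2$.

For $n\ge3$, its tour is a cycle, and the last scanned edge of that cycle causes no merge. Conditional on which edge is last, the other edges form a path and are uniformly ordered.

Let $d(v)$ count the merges containing $v$. The height of $C$ is $\max_vd(v)$. The $i$-th edge on one side of $v$ contributes to $d(v)$ exactly when it is scanned after the $i-1$ nearer edges on that side. These are record events of a uniform permutation, so they are independent and have probabilities $1/i$. The two sides are also independent. If $v$ has $k$ edges on its left, then
$$\mathbb E\,2^{d(v)}=\prod_{i\le k}\Big(1+\frac1i\Big)\prod_{i\le n-1-k}\Big(1+\frac1i\Big)=(k+1)(n-k)\le L^2.$$
By Markov's inequality and a union bound, the height exceeds $h$ with probability at most $L^32^{-h-1}\le1/2$.

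Now $\sum_{v\in C}Y_v=\xi_CZ_C$, where $\xi_C$ is independent of $Z_C\ge0$. Lemma 4 gives
$$\frac{\ell(C)}n\sum_{v\in C}\mathbb EY_v=\frac{\theta_0\,\mathbb EZ_C}n\ge\frac{\theta_0}{2\sqrt3}\,n^{-1/2+\theta/9}\ge\frac{\theta_0}4L^{-1/2+\theta/9}.$$
Average over the regions, weighted by size. ∎

**Proof of Theorem 1.** Every graph in $\mathrm{Chain}(m,L)$ is an $L$-instance. The right-hand inequalities therefore follow from Theorem 2 and (F2), using $4\sqrt6+4\le14$, $4\sqrt2\le6$ and $2\sqrt2\le3$.

For the left-hand inequalities, take $h=\lceil3\log_2L\rceil$, so that $\ln L\le h\le6\ln L$.

(a) Set $\theta=\epsilon/(48h)$ and $\theta_0=\min(1,\epsilon)/12$. Theorem 3 gives $(\epsilon,0)$-DP, and $L^{\theta/9}\ge e^{\epsilon/2592}$.

(b) Set $\theta=\mu/(16\sqrt h)$ and $\theta_0=\min(1,\mu)/8$. Theorem 3 gives $\mu$-GDP, and $L^{\theta/9}\ge e^{\mu\sqrt{\ln L}/353}$.

In both cases $\theta,\theta_0\le1/2$, and Theorem 4 completes the proof. ∎

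### C. Proof of results in Section VI

**Proof of Proposition 2.** Put $\lambda=\gamma\alpha_1$ and $n=|V|=2m(L+1)$. Fix a positive chain $a,u_1,\dots,u_L$ and a negative chain $a',v_1,\dots,v_L$. Let $G'$ be the graph with their sources exchanged. By equivariance, the output at $u_i$ on $G'$ has the law of the output at $v_i$ on $G$.

Run the network on both graphs with the same noise. Let $d^k_w$ be the distance between the two rows at node $w$ in layer $k$, before noise and projection, and set $d^0=0$. Projection is nonexpansive, so $d^k_w$ also bounds the distance after projection. The estimates below hold for every value of the noise.

*The mean term.* Let $P=\alpha_1\hat A+\alpha_2\mathbf 1\mathbf 1^\top/n$ and $J=\{a,a',u_1,v_1\}$. For $X$ with rows in the unit ball, rewiring changes $\hat AX$ only in the rows of $J$, each by at most $2/\sqrt6\le1$. So, entrywise,
$$d^{k+1}\le\gamma Pd^k+\lambda\mathbf 1_J.$$
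Let $\psi_w=\sqrt{(\deg w+1)/2}\in[1,\sqrt{3/2}]$, which satisfies $\hat A\psi=\psi$. Since $\|P\|_2\le1$, the entries of $P^s\mathbf 1$ have average at most one. Induction then gives $P^s\mathbf 1\le\psi$ for all $s$. As $P$ is symmetric, for $k\le K$ the average entry of $d^k$ is at most
$$\frac\lambda n\sum_{s<k}\gamma^s\,\mathbf 1_J^\top P^s\mathbf 1\le\eta:=\frac{5\lambda T}n.$$

*Propagation along the chain.* Put $z_i^k=d^k_{u_i}/\psi_{u_i}$ for $1\le i\le L$. Put $z_0^k=2$, which bounds the distance between any two source rows. Let $Q$ be the walk on $\{0,\dots,L\}$ that moves to a uniformly chosen point among its current position and its neighbors. For $i\ge1$,
$$z_i^{k+1}\le\lambda(Qz^k)_i+\gamma\alpha_2\eta.$$
Let $\tau$ be the time at which this walk hits $0$. Unrolling the recursion, and using $\gamma\alpha_2\le1-\lambda$ and $\lambda\le\gamma$, gives
$$z_i^K\le2\lambda\,\mathbb E_i[\gamma^{\tau-1}\mathbf 1_{\tau\le K}]+\eta=2\lambda\,\Pr\nolimits_i[\tau\le\zeta]+\eta.$$
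Here $\zeta\in\{1,\dots,K\}$ is independent of the walk, with $\Pr[\zeta\ge t]=\gamma^{t-1}$ for $1\le t\le K$. In particular $\mathbb E\zeta=T$.

Before time $\tau$, the function $j\mapsto(i-j)_+^2$ increases in expectation by at most one per step. Optional stopping gives $i^2\Pr_i[\tau\le t]\le t$. Therefore $\Pr_i[\tau\le\zeta]\le\min(1,T/i^2)$, and these bounds sum to at most $2\sqrt T$. It follows that
$$\sum_{i=1}^Ld^K_{u_i}\le\sqrt{3/2}\,(4\lambda\sqrt T+L\eta).$$

*The last layer.* Condition on the earlier noise. The two outputs at $u_i$ are the same $[-1,1]$-valued function of Gaussians with covariance $\sigma^2I$ and means $d^K_{u_i}$ apart. Their expectations differ by at most $\sqrt{2/\pi}\,d^K_{u_i}/\sigma$. By (3), the advantage on this pair of chains is at most
$$\frac{4\lambda\sqrt T+L\eta}{2L\sigma}\le3\mu\Big(\frac1L+\frac{\sqrt T}n\Big)\le\frac{3\mu}L\Big(1+\frac{\sqrt K}{2m}\Big).$$
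Averaging over the $m$ pairs proves the proposition. ∎
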